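# A Random-Walk Formula for Fully Dynamic Robust Inventory Management with Partial-Sum Demand Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-product inventory problem with backorders, zero lead time, and stationary linear costs, in which each demand and each cumulative demand lies in a given interval. Mamani, Nassiri, and Wagner (2017) found closed-form orders for a static surrogate of this problem and for its rolling horizon version. We minimize the true worst-case cost over all adaptive policies. Our main result is a closed-form base-stock policy, expressed through a two-point random walk. Without capacities, it is exactly optimal for arbitrary cumulative bounds whenever the demand ranges of consecutive periods satisfy an explicit inequality. Otherwise we bound its optimality gap, independently of the horizon when the ranges have equal widths. A separate recursion is exact without that inequality and allows an inventory capacity; for equal widths it needs polynomially many arithmetic operations. For unequal widths, computing the optimal first order is #P-hard. Finally, for stationary central limit theorem sets, we determine the long-run loss of the rolling horizon policy.

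## 1. Introduction

Firms often know more about a season's total demand than about its timing. Such knowledge links the periods, since a slow week raises the demand that must still be expected. An ordering rule should therefore account for what today's demand reveals about the rest of the season.

Mamani, Nassiri, and Wagner (2017), hereafter MNW, model this link by bounds on partial sums of demand, calibrated by the central limit theorem (CLT). They obtain closed-form orders after two simplifications. Their static model (Theorems 1–4) charges each period its own worst case. Their dynamic policy (Theorem 5) solves that model again in every period, without anticipating later decisions. In their Remark 4, they note that this is suboptimal and suggest that the relaxation is what makes a closed form possible.

We remove both simplifications. One demand path determines all costs, and each order may depend on the whole past. Under a condition on consecutive demand ranges, the uncapacitated problem still has a closed-form solution. For CLT sets, the change to the MNW rule is easy to describe. Where that rule uses the extreme values of future demand, the optimal rule averages over artificial demands, each at its upper bound with probability $h/(s+h)$ and at its lower bound otherwise. Here $h$ and $s$ are the unit holding and shortage costs.

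### 1.1. Literature Review

Bertsimas and Thiele (2006) introduced the period-by-period robust inventory model that MNW combine with the CLT sets of Bandi and Bertsimas (2012). Later closed-form results include the continuous-time analysis of Wagner (2018) and the dual sourcing policies of Sun and Van Mieghem (2019). The dynamic policies in those papers also rely on reoptimization. Bienstock and Özbay (2008) and Guillaume et al. (2020) give algorithms for the true worst-case cost over fixed plans or, in the first paper, also fixed base-stock levels.

For the fully dynamic problem, Shapiro (2011) gives dynamic programming equations and a base-stock result. Bertsimas et al. (2010) prove that affine policies are optimal when demands range over a box, and show that coupling constraints can destroy this property. Iancu et al. (2013) extend affine optimality to certain lattice sets under supermodularity. For coupled demands, Bandi et al. (2019) optimize over periodic-affine policies, Minoux (2009) applies dynamic programming to sets described by a finite state space, and Halman and Nannicini (2024) give approximation schemes for budgeted sets. Xin and Goldberg (2022) solve a different model explicitly, in which demand is an adversarial martingale. We know of no earlier formula for an optimal adaptive policy under the MNW sets.

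Two ideas we use are established. Expressing a minimax strategy as an average over random continuations is the "random playout" method of sequential prediction (Cesa-Bianchi et al. 1997, Abernethy and Warmuth 2010). Relaxing the nonnegativity of orders, and then checking that the resulting targets are attainable, goes back to Veinott (1965). Our contribution is to identify the walk and its boundary values for partial-sum sets with purchase costs, and to determine when its targets are attainable.

### 1.2. Contributions

- **A closed-form optimal policy (Theorem 1).** Without capacities, our policy is optimal under Condition 1, which does not involve the cumulative bounds. For identical ranges $[\ell,u]$, it suffices that $\ell\ge h(u-\ell)/(s+h)$. When the condition fails, we give an explicit bound on the gap.
- **Hardness (Theorem 2).** With unequal range widths, computing the optimal first order is #P-hard. The expectation in our formula therefore cannot in general be replaced by a polynomial-time expression, unless all #P functions are polynomial-time computable.
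- **An exact recursion (Theorem 3).** It needs no condition and allows an inventory capacity. For equal widths it takes $O(n^5)$ arithmetic operations per order over $n$ periods, and $O(n^3)$ when the only cumulative bound is on total demand.
- **The loss from reoptimization (Theorem 4).** On stationary symmetric CLT sets, the worst-case cost of the MNW dynamic policy, net of the cost of buying mean demand, is asymptotically $2\max\{s,h\}/(s+h)$ times the optimum.

### 1.3. Paper Outline

Section 2 sets up the model, and Section 3 presents the policies. Section 4 compares them with those of MNW, and Section 5 concludes. Proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation

In period $t=1,\dots,n$, an order $q_t\ge0$ is placed and received, and then demand $d_t$ occurs. Initial inventory is zero. We write $x_{i:j}=x_i+\dots+x_j$, with empty sums equal to zero, and put $X_t=q_{1:t}$ and $D_t=d_{1:t}$. The unit purchase cost is $c\ge0$. The holding and shortage cost is $g(y)=\max\{hy,-sy\}$, where $h,s>0$.

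The final inventory position is settled at a unit price $v\in[0,c]$. The MNW cost function is the case $v=0$, and the convention of Veinott (1965) is $v=c$. Primes denote right derivatives.

### 2.2. Partial-Sum Uncertainty Sets

Demand belongs to a nonempty set
$$\Omega=\{d:\ \ell_t\le d_t\le u_t,\ \ a_t\le D_t\le b_t,\ \ t=1,\dots,n\},$$
where $0\le\ell_t\le u_t<\infty$ and the cumulative bounds may be infinite. The *width* of period $t$ is $w_t=u_t-\ell_t$.

Let $A_t$ and $B_t$ be the minimum and maximum of $D_t$ over $\Omega$, with $A_0=B_0=0$. These are the quantities $\underline D_t$ and $\overline D_t$ computed in Lemma 1 of MNW. Put $K_t=[A_t,B_t]$.

**Lemma 1.** *For every $t$,*
$$\ell_t\le A_t-A_{t-1}\le u_t,\qquad \ell_t\le B_t-B_{t-1}\le u_t. \tag{1}$$
*After any feasible history with $D_{t-1}=D$, the possible values of $D_t$ form the nonempty interval with endpoints*
$$L_t(D)=\max\{D+\ell_t,A_t\},\qquad U_t(D)=\min\{D+u_t,B_t\}.$$

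### 2.3. The Fully Dynamic Model

A policy chooses each $q_t\ge0$ as a function of $d_1,\dots,d_{t-1}$. Its worst-case cost is
$$\operatorname{cost}(q)=\sup_{d\in\Omega}\Big\{(c-v)X_n+vD_n+\sum_{t=1}^n g(X_t-D_t)\Big\}. \tag{2}$$
Let OPT be the infimum over all policies. By Lemma 1 and backward induction, $\mathrm{OPT}=V_0(0,0)$, where $V_n(X,D)=(c-v)X+vD$ and
$$V_{t-1}(X,D)=\min_{Y\ge X}\ \max_{L_t(D)\le z\le U_t(D)}\{g(Y-z)+V_t(Y,z)\}. \tag{3}$$

Canceling a unit ordered in period $t$ saves $c-v$ and adds at most $(n-t+1)s$. Hence never ordering is optimal if $c-v>ns$, and we assume $c-v\le ns$ from now on. Let $k\ge0$ be the smallest integer with $c-v\le(k+1)s$, and put $N=n-k$. By the same argument, no orders are needed after period $N$. Define
$$c_N=c-v-ks\in[0,s],\qquad c_t=0\quad(t<N).$$

For $v=0$, the rolling horizon policy in Theorem 5 of MNW raises cumulative orders, in each period $t\le N$, to the target
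$$S^{\rm RH}_t(D)=\frac{sU_t(D)+hL_t(D)}{s+h},\qquad D=D_{t-1}. \tag{4}$$

### 2.4. Central Limit Theorem Parameterizations

We call $\Omega$ a *total-demand set* if its only cumulative constraint is $a\le D_n\le b$, with $a,b$ finite. In that case
$$A_t=\max\{\ell_{1:t},\,a-u_{t+1:n}\},\qquad B_t=\min\{u_{1:t},\,b-\ell_{t+1:n}\}. \tag{5}$$
The symmetric and asymmetric sets in Theorems 1 and 2 of MNW are of this kind. Their stationary version has $u_t=\mu+\Gamma\sigma$, $\ell_t=(\mu-\Gamma\sigma)^+$, and $a,b=n\mu\mp\Gamma\sigma\sqrt n$. It is symmetric when $\mu\ge\Gamma\sigma$.

## 3. Robust Order Quantities for the Fully Dynamic Problem

### 3.1. General Partial-Sum Sets

The policy is built from functions $m_t:\mathbb R\to[0,1]$. For every $t\le N$, set
$$m_t(z)=1\quad(z<A_t),\qquad m_t(z)=0\quad(z\ge B_t).$$
It remains to define $m_t$ on $[A_t,B_t)$.

The last two functions account for purchase costs and the end of the horizon. For $z\in K_N$ and $j\ge N$, let
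$$\bar U_j(z)=\min\{z+u_{N+1:j},\,B_j\},\qquad R(z)=v\bar U_n(z)+s\sum_{j=N+1}^n\bar U_j(z).$$
In the main case of MNW, where $v=0$ and $c\le s$, we have $N=n$ and $R=0$. Define
$$m_N(z)=\min\Big\{1,\frac{s+R'(z)}{s+h}\Big\}, \tag{6}$$
$$m_{N-1}(z)=\min\Big\{1,\frac{c_N+(h+c_N)\,m_N(z+u_N)+(s-c_N)\,m_N(z+\ell_N)}{s+h}\Big\}. \tag{7}$$

All earlier functions come from one random walk. Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_j=u_j$ with probability $h/(s+h)$ and $\xi_j=\ell_j$ otherwise. For $t\le N-2$, let $\tau$ be the first $j\in\{t,\dots,N-1\}$ with $z+\xi_{t+1:j}\notin[A_j,B_j)$, and let $\tau=N-1$ if there is none. Define
$$m_t(z)=\mathbb E\big[m_\tau(z+\xi_{t+1:\tau})\big]. \tag{8}$$
Thus the walk scores 1 if it first exits below, 0 if it first exits above, and the value (7) if it never exits. The target for cumulative orders is
$$S_t(D)=D+\ell_t+\int_{D+\ell_t}^{D+u_t}m_t(z)\,dz. \tag{9}$$

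The next quantities bound how far this target can fall from one period to the next. Put $\delta_n=0$, and for $1\le t\le\min\{N,n-1\}$ let
$$\delta_t=\big[(w_t-w_{t+1})^++\varepsilon_t\min\{w_t,w_{t+1}\}-\ell_{t+1}\big]^+,$$
where
$$\varepsilon_t=0\quad(t\le N-2),\qquad \varepsilon_{N-1}=\frac{\min\{c_N,h\}}{s+h},\qquad \varepsilon_N=\frac h{s+h}.$$

**Condition 1.** $\delta_t=0$ for $t=1,\dots,N$.

For $t\le N-2$, this only requires $u_t-\ell_t\le u_{t+1}$.

**Theorem 1.** *For any nonempty partial-sum set, consider the policy*
$$q_t^*=\begin{cases}\max\{S_t(D_{t-1})-X_{t-1},\,0\}&t\le N,\\ 0&t>N,\end{cases}$$
*and let*
$$\Lambda=R(B_N)+\sum_{t=1}^N\big[sB_t-(s-c_t)S_t(B_{t-1})\big].$$
*Then*
$$\Lambda\ \le\ \mathrm{OPT}\ \le\ \operatorname{cost}(q^*)\ \le\ \Lambda+\sum_{t=1}^N\big(c-v+h(n-t)\big)\delta_t. \tag{10}$$
*Under Condition 1, $q^*$ is optimal among all policies and $\mathrm{OPT}=\Lambda$. It is then also optimal from every state that it reaches.*

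The MNW target (4) is what (9) becomes if $m_t$ is replaced by the constant $s/(s+h)$ on $[A_t,B_t)$. That rule responds to a cumulative bound only when the bound restricts the very next demand. The walk responds earlier, according to the probability of reaching the bound.

**Corollary 1.** *Whatever the cumulative bounds, $q^*$ is optimal in each of these cases:*

1. *$w_t\le\ell_{t+1}$ for all $t<n$.*
2. *$v=c$ and $w_t\le u_{t+1}$ for all $t<n$.*
3. *All widths equal $w$, and $\ell_t\ge hw/(s+h)$ for all $t$.*

*If all widths equal $w$, then with no further condition $\operatorname{cost}(q^*)-\mathrm{OPT}\le2(k+1)hw$. This bound improves to $hw$ when $c-v\le s$.*

For the stationary symmetric CLT set, case 3 reads $\Gamma\sigma/\mu\le(s+h)/(s+3h)$. At a service level $s/(s+h)$ of 95%, this is $\Gamma\sigma/\mu\le10/11$, while symmetry itself requires $\Gamma\sigma/\mu\le1$. The stationary asymmetric set falls under case 2 when $v=c$. When $v=0$, it is covered by the additive bound and is solved exactly in Section 3.3.

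### 3.2. Symmetric and Asymmetric CLT Sets

For total-demand sets the stopping time disappears. Let $\Pi_t$ denote projection onto $[\ell_t,u_t]$. Put $T=n$ if $v=c$, and $T=N-1$ otherwise.

**Corollary 2.** *For a total-demand set, there is a finitely supported random variable $\Theta$, independent of the $\xi_j$, with $\mathbb P(\Theta>z)=m_T(z)$ for $\ell_{1:T}\le z<u_{1:T}$. For any such $\Theta$, any $t\le T$, and any $D\in K_{t-1}$,*
$$S_t(D)=D+\mathbb E\,\Pi_t(\Theta-D-\xi_{t+1:T}). \tag{11}$$

1. *If $v=c$, one may take $\Theta=b$ with probability $\min\{1,(s+c)/(s+h)\}$, and $\Theta=a$ otherwise.*
2. *If $v=0<c\le s$, one may take $\Theta$ supported on $\{a-u_n,\ a-\ell_n,\ b-u_n,\ b-\ell_n\}$. In this case $S_n=S_n^{\rm RH}$.*

The comparison with MNW is clearest when $c=v=0$:
$$S^{\rm RH}_t(D)-D=\frac{s\,\Pi_t(b-D-\ell_{t+1:n})+h\,\Pi_t(a-D-u_{t+1:n})}{s+h},$$
$$S_t(D)-D=\frac{s\,\mathbb E\,\Pi_t(b-D-\xi_{t+1:n})+h\,\mathbb E\,\Pi_t(a-D-\xi_{t+1:n})}{s+h}.$$

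For identical ranges $[\ell,u]$ of width $w>0$, the expectations are binomial probabilities. Write $(y-(T-t+1)\ell)/w=j+f$ with $j$ an integer and $0\le f<1$. Then
$$\mathbb E\,\Pi_t(y-\xi_{t+1:T})=\ell+w\big[\mathbb P(Z<j)+f\,\mathbb P(Z=j)\big],\qquad Z\sim\mathrm{Bin}\Big(T-t,\frac h{s+h}\Big).$$
For unequal widths, exact evaluation is hard by any method.

**Theorem 2.** *Computing the optimal first order is #P-hard. This holds even for $c=s=h=1$ and $v=0$, on total-demand sets that have integer bounds, satisfy Condition 1, and are symmetric in the sense that $a+b=\ell_{1:n}+u_{1:n}$.*

### 3.3. Capacitated Problems

We now drop Condition 1 and allow an inventory capacity $C\in[0,\infty]$. As in MNW, we require $X_t-D_t\le C$ on every demand path. Equivalently, $X_t\le C+L_t(D_{t-1})$.

For $0\le t\le j\le n$, let
$$\lambda_{t,j}=(j-t)h+\big(c-v-(n-j)s\big)^+.$$
Start from $\beta_{n,n}(z)=vz$. For $t=n,\dots,1$ and $D\in K_{t-1}$, with maxima taken over $z\in[L_t(D),U_t(D)]$, put
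$$P_t(D)=\max_z\{\beta_{t,t}(z)+sz\},\qquad \beta_{t-1,j}(D)=\max_z\{\beta_{t,j}(z)-hz\}\quad(j\ge t). \tag{12}$$
If $t>N$, set $\beta_{t-1,t-1}=P_t$. If $t\le N$, set
$$\hat S_t(D)=\min\Big\{C+L_t(D),\ \min_{j\ge t}\frac{P_t(D)-\beta_{t-1,j}(D)}{s-c_t+\lambda_{t-1,j}}\Big\},\qquad \beta_{t-1,t-1}=P_t-(s-c_t)\hat S_t. \tag{13}$$

**Theorem 3.** *For every nonempty partial-sum set and every $C\in[0,\infty]$, it is optimal to order $\max\{\hat S_t(D_{t-1})-X_{t-1},0\}$ for $t\le N$, and nothing afterward. If all widths are equal, each order can be computed in $O(n^5)$ arithmetic operations, and in $O(n^3)$ operations for a total-demand set.*

Every stationary CLT set of MNW, symmetric or asymmetric, has equal widths.

## 4. Comparison with Static and Rolling Horizon Policies

Throughout this section $v=0$ and there is no capacity.

Consider first the stationary CLT set with $n=4$, $\mu=10$, and $\Gamma\sigma=5$, and let $c=h=1$ and $s=9$. Condition 1 holds. Equations (6)–(8) give:

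- $m_4=0.9$ on $[30,50)$;
- $m_3=1$ on $[15,35)$ and $m_3=0.82$ on $[35,45)$;
- $m_2=1$ on $[10,20)$ and $m_2=0.982$ on $[20,30)$;
- $m_1=0.9982$ on $[5,15)$.

| Policy | First order | Worst-case cost | A worst demand path |
|---|---|---|---|
| MNW static plan | 14 | 120 | (15, 15, 15, 5) |
| MNW rolling horizon | 14 | 85 | (15, 15, 5, 15) |
| Theorem 1 | 14.982 | 67.982 | (15, 15, 15, 5) |

The next result describes long horizons.

**Theorem 4.** *Fix $c,h,s$, bounds $0\le\ell<\mu<u$, and $\gamma>0$. Let $\Omega=\{d\in[\ell,u]^n:|D_n-n\mu|\le\gamma\sqrt n\}$. As $n\to\infty$,*
$$\mathrm{OPT}=n\big[c\mu+\min\{h(u-\mu),\,s(\mu-\ell)\}\big]+O(\sqrt n),$$
$$\operatorname{cost}(q^{\rm RH})=n\Big[c\mu+\frac{sh(u-\ell)}{s+h}\Big]+O(\sqrt n).$$
*Moreover, $\operatorname{cost}(q^*)=\mathrm{OPT}+O(1)$, whereas every static plan has worst-case cost at least a fixed positive multiple of $n^2$.*

Subtract the common term $nc\mu$. For symmetric sets, the ratio of the rolling horizon cost to the optimum then tends to $2\max\{s,h\}/(s+h)$, which is 1.9 at a 95% service level. For $\ell=0$, the limit is at least $hu/((s+h)\mu)$, which is unbounded as $u/\mu$ grows.

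## 5. Managerial Implications and Conclusion

A planner who trusts bounds on cumulative demand should act on them before they bind. Under Condition 1 and without capacities, formula (9) gives the exact adjustment. Since $m_t$ is nonincreasing, the base-stock level $S_t(D)-D$ is higher after weak demand and lower after strong demand.

The results have three limits. First, when Condition 1 fails or a capacity is present, our exact solution is a recursion rather than a closed form. Second, we prove a polynomial operation count for that recursion only for equal widths. Third, all comparisons concern worst-case cost. They do not imply a lower expected cost under a particular demand distribution, which is the main criterion in the MNW experiments.

## Appendix. Proofs

### A.1. Proof of Lemma 1

On $\Omega$ we have $D_{t-1}+\ell_t\le D_t\le D_{t-1}+u_t$. Taking minima, and then maxima, gives (1).

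Replacing $[a_t,b_t]$ by $K_t$ leaves $\Omega$ unchanged. By (1), the interval $[D+\ell_t,D+u_t]$ meets $K_t$ for every $D\in K_{t-1}$. Hence every partial path that satisfies the tightened constraints extends to a member of $\Omega$. ∎

### A.2. Proof of Theorem 1

Put $p_t=(h+c_t)/(s+h)\in(0,1]$. By (7), and by conditioning on the first step in (8), for $t\le N$ and $z\in[A_{t-1},B_{t-1})$ we have
$$m_{t-1}(z)=\min\Big\{1,\ \frac{c_t}{s+h}+p_t\,m_t(z+u_t)+(1-p_t)\,m_t(z+\ell_t)\Big\}. \tag{14}$$

We first solve a relaxation in which orders up to period $N$ may be negative. Let $W_N=R$, and for $D\in K_{t-1}$ define
$$W_{t-1}(D)=\min_{Y\in\mathbb R}\Big\{c_tY+\max_{L_t(D)\le z\le U_t(D)}\big[g(Y-z)+W_t(z)\big]\Big\}. \tag{15}$$

**Lemma 2.** *For $1\le t\le N$:*

*(a) $W_t$ is concave and piecewise linear on $K_t$. On $[A_t,B_t)$, we have $W_t'\ge-s$ and $m_t=\min\{1,(s+W_t')/(s+h)\}$. In particular, $m_t$ is a nonincreasing, right-continuous step function on $\mathbb R$.*

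*(b) The minimum in (15) is attained at $Y=S_t(D)$, uniquely if $t<N$, and*
$$W_{t-1}(D)=W_t(U_t(D))+sU_t(D)-(s-c_t)S_t(D). \tag{16}$$

*Proof.* Part (a) holds for $t=N$ because $R$ is concave, nondecreasing, and piecewise linear. We assume (a) for $t$ and prove (b) for $t$ and (a) for $t-1$. Abbreviate $L=L_t(D)$ and $U=U_t(D)$.

Let $\alpha$ be the largest maximizer of $W_t(z)-hz$ on $K_t$. Then
$$m_t=1\ \text{ on }(-\infty,\alpha),\qquad (s+h)m_t=s+W_t'\ \text{ on }[\alpha,B_t). \tag{17}$$
Let $x$ be the point of $[L,U]$ nearest to $\alpha$. By (a),
$$P(D):=\max_{z\in[L,U]}\{W_t(z)+sz\}=W_t(U)+sU,$$
$$M(D):=\max_{z\in[L,U]}\{W_t(z)-hz\}=W_t(x)-hx.$$

*The minimizer.* The objective in (15) is $c_tY+\max\{P-sY,\ M+hY\}$. Since $0\le c_t\le s$, it is minimized where the two lines cross, and only there if $c_t<s$. The crossing point is
$$\frac{P-M}{s+h}=x+\int_x^U\frac{s+W_t'(z)}{s+h}\,dz.$$
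Because $x\le\max\{D+\ell_t,\alpha\}$, we have $m_t=1$ on $[D+\ell_t,x)$. If $x<U$, then $x\ge\alpha$, so the integrand equals $m_t$ on $[x,U)$. Finally, $m_t=0$ on $[U,D+u_t)$. The crossing point is therefore $S_t(D)$. This proves (b), and it also gives
$$W_{t-1}=p_tP+(1-p_t)M.$$

*The slope.* Both $P$ and $M$ are partial maxima of concave piecewise linear functions over a polytope in $(D,z)$. Hence $W_{t-1}$ is concave and piecewise linear. Take $D\in[A_{t-1},B_{t-1})$. By (1), $D+\ell_t<B_t$ and $D+u_t\ge A_t$.

Suppose first that $D+u_t\ge\alpha$. Then $x=\max\{D+\ell_t,\alpha\}$, at $D$ and to its right. By (17),
$$P'(D)=(s+h)\,m_t(D+u_t),\qquad M'(D)=(s+h)\big(m_t(D+\ell_t)-1\big).$$
Since $1-p_t=(s-c_t)/(s+h)$, it follows that
$$\frac{s+W_{t-1}'(D)}{s+h}=\frac{c_t}{s+h}+p_t\,m_t(D+u_t)+(1-p_t)\,m_t(D+\ell_t)\ \ge\ 0.$$
Together with (14), this gives (a) at $D$.

Suppose instead that $D+u_t<\alpha$. Then locally $x=U=D+u_t$, so $W_{t-1}'(D)=W_t'(D+u_t)+c_t\ge h$. Also $m_{t-1}(D)=1$ by (14) and (17). So (a) holds in this case too. ∎

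If $N<n$, define, for this proof only, $m_{N+1}$ to be $1$ below $A_{N+1}$, $s/(s+h)$ on $[A_{N+1},B_{N+1})$, and $0$ from $B_{N+1}$ on. Formula (9) then gives $S_{N+1}=S_{N+1}^{\rm RH}$ on $K_N$.

**Lemma 3.** *If $1\le t\le\min\{N,n-1\}$, $D\in K_{t-1}$, and $z\in[L_t(D),U_t(D)]$, then $S_t(D)\le S_{t+1}(z)+\delta_t$.*

*Proof.* We first show that
$$m_t(y)\le m_{t+1}(y+\ell_{t+1})+\varepsilon_t\qquad\text{for all }y\in\mathbb R. \tag{18}$$
If $y\ge B_t$, the left side is zero. If $y<A_t$, then $y+\ell_{t+1}<A_{t+1}$ by (1), so the right side is at least one. For $y\in[A_t,B_t)$ we use two bounds.

- If $t<N$, then (14) and the monotonicity of $m_{t+1}$ give $m_t(y)\le m_{t+1}(y+\ell_{t+1})+c_{t+1}/(s+h)$.
- If $t\in\{N-1,N\}$, then $m_{t+1}\ge s/(s+h)$ to the left of $B_{t+1}$, and $y+\ell_{t+1}<B_{t+1}$ by (1). Hence $m_t(y)\le1\le m_{t+1}(y+\ell_{t+1})+h/(s+h)$.

Together these prove (18).

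Formula (9) defines $S_{t+1}$ on all of $\mathbb R$. It is nondecreasing, because its right derivative at $y$ is $1+m_{t+1}(y+u_{t+1})-m_{t+1}(y+\ell_{t+1})\ge0$. Put $y=D+\ell_t\le z$. Then
$$S_t(D)-S_{t+1}(z)\le\int_0^{w_t}m_t(y+r)\,dr-\int_0^{w_{t+1}}m_{t+1}(y+\ell_{t+1}+r)\,dr-\ell_{t+1}.$$
Apply (18) for $r\le\min\{w_t,w_{t+1}\}$, and use $0\le m_t,m_{t+1}\le1$ elsewhere. The right side is at most $\delta_t$. ∎

We now prove the theorem. By (1), $U_t(B_{t-1})=B_t$. Summing (16) along the path $D_t=B_t$ gives $W_0(0)=\Lambda$.

Also by (1), $\bar U_j(z)=U_j(\bar U_{j-1}(z))$ for $j>N$. Thus $(\bar U_j(z))_{j\ge N}$ is a feasible continuation from $D_N=z$, and it is pointwise the largest one.

*Lower bound.* Along this continuation, any nonnegative orders starting from $X_N=X$ incur remaining cost at least
$$(c-v)X_n+v\bar U_n(z)+\sum_{j>N}s\big(\bar U_j(z)-X_n\big)=c_NX_n+R(z)\ \ge\ c_NX+R(z).$$
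So $V_N(X,z)\ge c_NX+W_N(z)$. Dropping the constraint $Y\ge X$ in (3) now gives $V_t(X,D)\ge W_t(D)$ for all $t<N$, by backward induction. Hence $\mathrm{OPT}\ge\Lambda$.

*Upper bound.* Fix $d\in\Omega$. Put $Y_t=S_t(D_{t-1})$ for $t\le N$, and $Y_t=Y_N$ for $t>N$. By Lemma 2(b),
$$c_tY_t+g(Y_t-D_t)+W_t(D_t)\le W_{t-1}(D_{t-1})\qquad(t\le N).$$
Summing these inequalities gives
$$c_NY_N+R(D_N)+\sum_{t\le N}g(Y_t-D_t)\le\Lambda. \tag{19}$$

For $j>N$, Lemma 3 and the nonnegativity of demand give
$$(s+h)(Y_N-\delta_N)\le sU_{N+1}(D_N)+hL_{N+1}(D_N)\le s\bar U_j(D_N)+hD_j.$$
Together with $D_j\le\bar U_j(D_N)$, this yields
$$g(Y_N-D_j)\le s\big(\bar U_j(D_N)-Y_N\big)+(s+h)\delta_N.$$
Combining with (19), the expression in (2), evaluated with $Y$ in place of $X$, is at most $\Lambda+k(s+h)\delta_N$. Note that $k(s+h)\le c-v+h(n-N)$.

Since $Y_1\ge0$, the actual cumulative orders are $X_t=\max_{j\le t}Y_j$. By Lemma 3,
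$$0\le X_t-Y_t\le\sum_{j<\min\{t,N\}}\delta_j.$$
The slope of $g$ is at most $h$. Replacing $Y$ by $X$ therefore adds at most $\sum_{j<N}(c-v+h(n-j))\delta_j$. This proves (10).

Under Condition 1, every state reached before a period $t\le N$ satisfies $X_{t-1}\le S_t(D_{t-1})$. The two bounds, started from that state, both equal $W_{t-1}(D_{t-1})$. After period $N$, not ordering is optimal in every state. ∎

### A.3. Proofs of Corollaries 1 and 2

*Corollary 1.* Case 1 follows from $(w_t-w_{t+1})^++\min\{w_t,w_{t+1}\}=w_t$. In case 2 we have $N=n$ and $c_N=0$, so every $\varepsilon_t$ that is used equals zero.

For equal widths, $\delta_t=(\varepsilon_tw-\ell_{t+1})^+$, which gives case 3. Without the assumption on $\ell_t$, only $\delta_{N-1}$ and $\delta_N$ can be positive. Each is at most $hw/(s+h)$, and each has coefficient at most $(k+1)(s+h)$ in (10). If $k=0$, then $\delta_N=0$. ∎

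*Corollary 2.* The existence of $\Theta$ follows from Lemma 2(a). Let $J_t=[\ell_{1:t},u_{1:t})$. If $t<T$ and $z\in J_t$, then $z+\xi_{t+1}\in J_{t+1}$, and we claim that
$$m_t(z)=\mathbb E\,m_{t+1}(z+\xi_{t+1}).$$
On $[A_t,B_t)$ this is (14). If $z<A_t$, then (5) gives $z<a-u_{t+1:n}$. Hence $z+\xi_{t+1}<A_{t+1}$, and both sides equal one. If $z\ge B_t$, then $z\ge b-\ell_{t+1:n}$, and both sides similarly equal zero.

It follows that $m_t(z)=\mathbb P(\Theta>z+\xi_{t+1:T})$ on $J_t$. Substitute this into (9), and use $\ell_t+\int_{\ell_t}^{u_t}\mathbf 1\{y>r\}\,dr=\Pi_t(y)$. This gives (11).

Part 1 follows from (6) with $R(z)=cz$. For part 2, $R=0$, so $S_n=S_n^{\rm RH}$. On $J_n$, the function $m_n$ agrees with the function $\varphi$ that equals $1$ below $a$, $s/(s+h)$ on $[a,b)$, and $0$ from $b$ on. Take $\mathbb P(\Theta>z)$ to be (7), with $\varphi$ in place of $m_n$, for $z<b-\ell_n$, and zero otherwise. This agrees with $m_{n-1}$ on $J_{n-1}$ and jumps only at the four stated points. ∎

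### A.4. Proof of Theorem 2

Given positive integers $\kappa_1,\dots,\kappa_r$ and an integer $\kappa_0$, it is #P-hard to compute
$$F(\kappa_0)=\#\Big\{x\in\{0,1\}^r:\ \sum_{i=1}^r\kappa_ix_i\le\kappa_0\Big\}$$
(see Dyer and Frieze 1988). Let $\omega=\kappa_{1:r}$. Complementing $x$ gives $F(\kappa_0)=2^r-F(\omega-\kappa_0-1)$. We may therefore assume $(\omega-1)/2\le\kappa_0<\omega$.

Take $n=r+2$, all $\ell_t=\omega$, and widths $(1,\kappa_1,\dots,\kappa_r,0)$. Let
$$a=n\omega+\omega-\kappa_0,\qquad b=n\omega+\kappa_0+1.$$
This set is nonempty and symmetric, and Condition 1 holds because $w_t\le\ell_{t+1}$.

A policy with first order $Y$ costs at least the objective in (15) for $t=1$. By Theorem 1 and Lemma 2(b), the optimal first order is therefore unique and equals $S_1(0)$.

With $c=s=h=1$ and $v=0$, equation (7) gives $m_{n-1}=1$ to the left of $B_{n-1}=b-\omega$. So $\Theta=b-\omega$ in (11). For $x$ uniform on $\{0,1\}^r$,
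$$S_1(0)=\mathbb E\,\Pi_1\Big(\omega+\kappa_0+1-\sum_{i=1}^r\kappa_ix_i\Big)=\omega+2^{-r}F(\kappa_0).$$
Thus the optimal first order determines $F(\kappa_0)$. ∎

### A.5. Proof of Theorem 3

Add the constraint $Y\le C+L_t(D)$ to (3). We show by backward induction that, for $D\in K_t$ and $X\le C+D$:

(i) $V_t(X,D)=\max_{j\ge t}\{\lambda_{t,j}X+\beta_{t,j}(D)\}$;

(ii) the term $j=t$ attains this maximum when $X\le D$.

Both statements hold for $t=n$. All functions in (12) and (13) are continuous, so the maxima there exist.

Assume (i) and (ii) for $t$. Fix $D\in K_{t-1}$ and write $L=L_t(D)$. For $Y\le C+L$ and any feasible $z$,
$$g(Y-z)+V_t(Y,z)=\max\big\{s(z-Y)+\lambda_{t,t}Y+\beta_{t,t}(z),\ \ h(Y-z)+V_t(Y,z)\big\}.$$
Indeed, neither term exceeds the left side. The first equals it when $z\ge Y$, by (ii), and the second equals it when $z\le Y$. Maximizing over $z$ gives $\max\{f(Y),H(Y)\}$, where
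$$f(Y)=P_t(D)+(\lambda_{t,t}-s)Y,\qquad H(Y)=\max_{j\ge t}\{\lambda_{t-1,j}Y+\beta_{t-1,j}(D)\}.$$
The function $H$ is strictly increasing. Also $H(Y)\le f(Y)$ for $Y\le L$, since then every feasible $z$ is at least $Y$.

If $t>N$, then $f$ has slope $\lambda_{t-1,t-1}\ge0$. So $Y=X$ is optimal, and (i) and (ii) follow for $t-1$.

If $t\le N$, then $\lambda_{t,t}=c_t$ and $\lambda_{t-1,t-1}=0$, and $f$ is nonincreasing. The functions $f$ and $H$ cross at the inner minimum in (13), which is at least $L$. Hence $\hat S_t\ge L$, and $Y=\max\{X,\hat S_t\}$ is optimal. There are two cases.

- If $X\le\hat S_t$, the value is $f(\hat S_t)$, which is at least $H(X)$.
- If $X>\hat S_t$, then $\hat S_t<C+L$, so $\hat S_t$ is the crossing point. The value is $H(X)$, which is at least $f(\hat S_t)$.

Thus $V_{t-1}(X,D)=\max\{f(\hat S_t),H(X)\}$, which is (i). Statement (ii) follows from $D\le L\le\hat S_t$.

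*Operation count.* Suppose all widths equal $w>0$; the case $w=0$ is deterministic. Let $E$ be a finite set of residues modulo $w$ that contains those of $A_t-\ell_{1:t}$ and $B_t-\ell_{1:t}$ for $0\le t\le n$. Define the grid
$$G_t=\{z\in\mathbb R:\ (z-\ell_{1:t})\bmod w\in E\}.$$
Then $A_t,B_t\in G_t$, and $G_{t-1}+\ell_t=G_{t-1}+u_t=G_t$. Call a continuous function on $K_t$ *cellwise convex* if it is convex between consecutive points of $G_t$.

The maximum of such a function over $[L_t(D),U_t(D)]$ is attained at an endpoint or a grid point. As $D$ ranges over an open cell, the set of grid points in this interval is constant. Each endpoint is either constant or a translate of $D$ that stays in one cell. The maximum is therefore cellwise convex in $D$, so (12) preserves cellwise convexity.

Equation (13) preserves it too. The function $\beta_{t-1,t-1}$ is the maximum of fixed convex combinations of $P_t$ and $\beta_{t-1,j}$ and, when $C<\infty$, of $P_t-(s-c_t)(C+L_t)$. Here $L_t$ is affine on each cell.

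By induction, every $\beta_{t,j}$ is cellwise convex. For $D\in G_{t-1}\cap K_{t-1}$, both $L_t(D)$ and $U_t(D)$ are grid points. Hence (12) can be evaluated exactly using grid points alone. To obtain the order in period $t$, add the residue of the observed $D_{t-1}-\ell_{1:t-1}$ to $E$.

There are $O(n^2)$ functions. Each is evaluated at $O(n|E|)$ points, since $B_t-A_t\le tw$, and each maximum in (12) has at most $|E|+1$ candidates. The total is $O(n^3|E|^2)$ operations. In general we can take $|E|\le2n+2$. For a total-demand set, (5) allows $|E|\le4$. ∎

### A.6. Proof of Theorem 4

Put $w=u-\ell$, $\eta=\min\{u-\mu,\mu-\ell\}$, and $\rho=\min\{h(u-\mu),s(\mu-\ell)\}$. The integer $k$ does not depend on $n$. For every policy and every path in $\Omega$,
$$cX_n+\sum_{j\ge N}g(X_j-D_j)\ \ge\ cX_n+(k+1)s(D_N-X_n)^+\ \ge\ cD_N\ \ge\ cn\mu-O(\sqrt n). \tag{20}$$
Call period $t$ *free* if every $d_t\in[\ell,u]$ is feasible given the history. By (5), period $t$ is free whenever
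$$|D_{t-1}-(t-1)\mu|+w\le\eta(n-t). \tag{21}$$

*The optimum.* The policies $X_t=D_{t-1}+u$ and $X_t=D_{t-1}+\ell$ have nonnegative orders. Their holding and shortage costs are $h(nu-D_n)$ and $s(D_n-n\ell)$, respectively, and both have purchase cost $cD_n+O(1)$. This gives the upper bound.

For the lower bound, draw independent demands in $\{\ell,u\}$ with mean $\mu$. Use them before the first period $\nu$ that is not free, and use the lowest feasible demands from then on. Put $\nu=n+1$ if all periods are free. By (21), $\eta(n-\nu)$ is at most $w$ plus the largest deviation of the unconstrained partial sums from their means. Doob's maximal inequality gives $\mathbb E(n-\nu)^+=O(\sqrt n)$.

The event $t<\nu$ is determined before $d_t$ is drawn. On this event, whatever the order,
$$\mathbb E\big[g(X_t-D_t)\mid d_1,\dots,d_{t-1}\big]\ \ge\ \min_y\Big\{\frac{\mu-\ell}{w}\,g(y-u)+\frac{u-\mu}{w}\,g(y-\ell)\Big\}=\rho.$$
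Summing over $t<N$ and adding (20) gives the lower bound. The claim about $q^*$ follows from Corollary 1.

*The rolling horizon policy.* With identical ranges, $L_t(D_{t-1})$ and $U_t(D_{t-1})$ are nondecreasing along every path. So the target (4) is attained in each period $t\le N$, and that period's holding and shortage cost is at most $shw/(s+h)$. Later periods cost $O(1)$ in total, and $X_n=D_n+O(1)$. This gives the upper bound.

For the lower bound, take $d_t=u$ if $D_{t-1}\le(t-1)\mu$, and $d_t=\ell$ otherwise. Then $|D_t-t\mu|\le w$ for all $t$, so the path lies in $\Omega$ for large $n$. By (21), all but $O(1)$ periods are free. Each free period $t<N$ costs exactly $shw/(s+h)$, and (20) completes the bound.

*Static plans.* By (1), the paths $D_t=A_t$ and $D_t=B_t$ both lie in $\Omega$. For any fixed plan, their two costs sum to at least $\min\{s,h\}\sum_t(B_t-A_t)$. By (5), $B_t-A_t\ge\eta\min\{t,n-t\}$, and the sum of these bounds is of order $n^2$. ∎
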